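# A Sharp Degree Threshold for Solving Min Max Correlation Clustering Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Min max correlation clustering asks whether a graph has a clustering with at most $\phi$ disagreements at every vertex. Roche's 3-approximation rests on the fact that vertices of degree greater than $3\phi$ can be grouped in only one way. We ask how low the degrees can go before the exact problem becomes hard, and show that the threshold is $5\phi/2$. If the minimum degree is at least $\lfloor 5\phi/2\rfloor$, a deterministic algorithm solves the problem in linear time. If it is one less, the problem is NP-complete for every fixed $\phi\ge2$, even on regular graphs. Above the threshold, the graph breaks into independent parts with at most three solutions each. On arbitrary graphs, solutions can be found and counted in time $2^k n^{O(1)}$, where $k$ is the number of vertices below the threshold.

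## 1 Introduction

In correlation clustering, introduced by Bansal, Blum, and Chawla [3], every pair of vertices is marked positive or negative. A partition of the vertices disagrees with the positive pairs that it separates and with the negative pairs that it keeps together. Puleo and Milenkovic [15] proposed minimizing the largest number of disagreements at a single vertex. We write OPT for this optimum, $n$ for the number of vertices, and $m$ for the number of positive edges. Degrees always count positive edges.

Most work on this objective concerns approximation. The ratio 48 of [15] was lowered to 7 by Charikar, Gupta, and Schwartz [6], to 5 by Kalhan, Makarychev, and Zhou [12], and to 4 by Heidrich, Irmai, and Andres [11]. Roche [16] and Cao, Roche, and Su [5] reached 3, and [5] obtains $3+\epsilon$ in randomized nearly linear time. Chatziafratis, Gupta, and Lee [7] proved a hardness factor of $4/3$.

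The ratios 4 and 3 come from uniqueness theorems. Suppose that $\mathrm{OPT}\le\phi$. The cluster of a vertex of degree at least $4\phi$ is determined [11], and so is the grouping of the vertices of degree greater than $3\phi$ [5, 16]. Hence the problem can be solved exactly when all degrees exceed $3\phi$. Abu-Khzam [1] proved a related result under a different hypothesis: cluster editing with at most $a$ insertions and $d$ deletions per vertex is polynomial if clusters must have more than $2(a+d)$ vertices. There, too, a local test decides every pair.

Uniqueness cannot be pushed much further. Replace each vertex of an even cycle by a clique of size $\phi$, and join consecutive cliques completely. All degrees are $3\phi-1$, and both perfect matchings of the cycle give solutions. We ask whether the problem becomes hard at the point where its solution stops being unique. It does not.

1. **Linear time above $5\phi/2$ (Theorem 4.1).** If the minimum degree $\delta$ is at least $\lfloor5\phi/2\rfloor$, we decide whether $\mathrm{OPT}\le\phi$, and find a solution, in deterministic time $O(n+m)$. Here $\phi$ is part of the input. Binary search therefore gives an optimal clustering in time $O((n+m)\log n)$ whenever $\mathrm{OPT}<\frac25(\delta+1)$.

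2. **All solutions (Theorem 8.1).** Under the same degree condition, the set of solutions is a product of independent choices, each with at most three options.

3. **Arbitrary graphs (Theorem 9.1).** If $k$ vertices have degree below $\lfloor5\phi/2\rfloor$, solutions can be found and counted in time $2^kn^{O(1)}$.

4. **Sharpness (Theorem 10.1).** For every fixed $\phi\ge2$, the problem is NP-complete on regular graphs of degree $\lfloor5\phi/2\rfloor-1$.

Items 1 and 4 settle the complexity for every $\phi\ge 2$ and every lower bound on the degree. To our knowledge, no polynomial-time exact algorithm was known in the range between $5\phi/2$ and $3\phi$. Our reduction generalizes the hardness of partitioning 4-regular graphs into triangles [17], which was applied to locally bounded clustering in [13, 15].

## 2 Technical Overview

Following [5, 11, 16], we call two high-degree vertices *similar* if their closed neighborhoods differ in at most $2\phi$ elements. Vertices of one cluster are similar. Above degree $3\phi$ the converse also holds, and Roche's "no stealing" theorem extends this separation to the low-degree members of these clusters.

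Below $3\phi$, similarity can cross clusters. Our starting point is that, above $5\phi/2$, each vertex is similar to vertices of *at most one* other cluster, its *rival*. Being similar to a member of another cluster requires more than $\phi/2$ neighbors in that cluster, and a budget of $\phi$ pays for this only once. If the rival of $w$ is known, we obtain the cluster of $w$ by subtracting the rival from the set of vertices similar to $w$. Thus one correct cluster reveals the clusters next to it.

The difficulty is to find the first cluster without comparing all pairs of nearby vertices. We show that constantly many candidates suffice. In outline, the algorithm is as follows.

1. Take an unclustered vertex $v$. Among the vertices similar to $v$, greedily choose a constant number that are far from one another. If any vertex similar to $v$ lies in its rival, then a chosen vertex does.
2. Use that vertex to recover the union of the two clusters. Cut the union into at most four pieces, each lying within one cluster.
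3. Propagate from every resulting candidate in parallel. Keep the first run that ends without a conflict, and repeat.

Several ingredients are borrowed. Step 1 is in the spirit of the farthest-point iteration of Bădoiu and Clarkson [2]. Step 2 uses Plotkin's counting argument [14]. Step 3 schedules its runs as in the 2-SAT algorithm of Even, Itai, and Shamir [8]. For low-degree vertices we add exhaustive sampling, as used for correlation clustering in [3, 9], and fast subset convolution [4].

## 3 Preliminary Definitions

Let $G=(V,E^+)$ be the graph of positive edges, and let $N[v]$ be the closed neighborhood of $v$. We assume that $\phi$ is a positive integer, since $\mathrm{OPT}=0$ just says that every component of $G$ is a clique. We use the triangle inequality for $|A\Delta B|$ freely.

**Definition 1.** A *clustering* $\mathcal C$ is a partition of $V$, and $C_v$ denotes the cluster containing $v$. Its objective is $\mathrm{obj}(\mathcal C)=\max_v|N[v]\Delta C_v|$. It is a *$\phi$-clustering* if $\mathrm{obj}(\mathcal C)\le\phi$.

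**Definition 2.** A nonempty set $C$ is *good* if $|N[v]\Delta C|\le\phi$ for all $v\in C$. The $\phi$-clusterings are exactly the partitions of $V$ into good sets.

**Definition 3.** A vertex is *high* if $|N[v]|>5\phi/2$, equivalently if $\deg(v)\ge\lfloor5\phi/2\rfloor$. Otherwise it is *low*. The two classes are $V_{high}$ and $V_{low}$.

**Definition 4.** Let $\mathrm{dist}(u,v)=|N[u]\Delta N[v]|$ and $\mathrm{dist}_U(u,v)=|(N[u]\Delta N[v])\cap U|$. High vertices $u,v$ are *similar* if $\mathrm{dist}(u,v)\le2\phi$. This defines the *similarity graph* $H$ on $V_{high}$. We write $K(v)$ for the closed neighborhood of $v$ in $H$.

**Lemma 3.1.** *Let $C$ be good and let $v\in C$ be high. Then:*

(a) $|C|>3\phi/2$;

(b) $2|C\setminus N[v]|<|C|-3\phi/2$;

(c) $C\cap V_{high}\subseteq K(v)$.

*Proof.* We have
$$0\le 2|C\setminus N[v]|=|N[v]\Delta C|+|C|-|N[v]|<|C|-3\phi/2,$$
which gives (a) and (b). For $u\in C$, we have $\mathrm{dist}(u,v)\le|N[u]\Delta C|+|C\Delta N[v]|\le2\phi$, which gives (c). ∎

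## 4 Algorithm

In this section every vertex is high. Ties are broken by a fixed order on $V$. We have not optimized the constants.

**Algorithm 1**

```
function Split(U)
    repeat at most 4 times, while U has an unassigned vertex
        choose an unassigned x ∈ U as a center
        form a piece from x and all unassigned y ∈ U
            with dist_U(x,y) < |U| − 2φ
    return the pieces if they cover U, and no pieces otherwise

function Seeds(v)
    𝓐 ← {K(v)};  u_1 ← v
    for t from 2 to 256 do
        u_t ← a vertex u ∈ K(v) maximizing Σ_{j<t} dist(u,u_j)   ▷ may repeat
        add to 𝓐 every union of pieces of Split(K(v) ∪ K(u_t))
    return the members of 𝓐 that are good and contain v

function Grow(A, R)
    𝓟 ← {A};  Z ← A
    while 𝓟 has an unprocessed set B do
        mark B as processed
        for each w with |N[w] ∩ B| > φ/2 do
            if w ∈ R \ Z then
                B' ← K(w) \ B
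                if B' is not good or B' meets Z then fail
                𝓟 ← 𝓟 ∪ {B'};  Z ← Z ∪ B'
    return (𝓟, Z)

function ExactClustering(G, φ)
    R ← V;  𝓒 ← ∅
    while R ≠ ∅ do
        choose v ∈ R
        run Grow(A, R) for all A ∈ Seeds(v), one step of each in turn
        if no run succeeds then return "OPT > φ"
        stop at the first success, and call its output (𝓟, Z)
        𝓒 ← 𝓒 ∪ 𝓟;  R ← R \ Z
    return 𝓒
```

The algorithm also answers "OPT > φ" if it exceeds the $O(n+m)$ step bound proved in Section 11 for instances with $\mathrm{OPT}\le\phi$.

**Theorem 4.1.** *Suppose that every vertex is high. In time $O(n+m)$, Algorithm 1 returns a $\phi$-clustering if one exists, and reports $\mathrm{OPT}>\phi$ otherwise.*

*Proof.* The next three sections establish the following statements. In the last three, clusters belong to an arbitrary $\phi$-clustering.

1. (Overlap, Lemma 5.1.) If $w$ is similar to a member of a good set $B$, then $|N[w]\cap B|>\phi/2$.
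2. (One Rival, Theorem 5.1.) If $B\ne C_w$ is a cluster with $|N[w]\cap B|>\phi/2$, then $K(w)\setminus B=C_w$. If $w\in K(v)\setminus C_v$, then $K(v)\cup K(w)=C_v\cup C_w$.
3. (Finding the Rival, Theorem 6.1.) If $K(v)\ne C_v$, then some $u_t$ chosen by Seeds$(v)$ lies outside $C_v$.
4. (Splitting, Theorem 7.1.) If $U$ is the union of two clusters, then each of them is a union of pieces of Split$(U)$.

We first show that $R$ is always a union of components of $H$. Suppose that this holds at the start of an iteration. Every seed lies in the component of $v$, and every set $B'$ lies in the component of some $w\in R$. So a successful run has $Z\subseteq R$. By statement 1, every vertex of $R$ that is similar to a vertex of $Z$ is examined by the run and ends up in $Z$. Thus $Z$ is a union of components, and the invariant is preserved. In particular, any returned $\mathcal C$ is a partition of $V$ into good sets.

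Now suppose that a $\phi$-clustering $\mathcal C^*$ exists, and consider any iteration. We claim that $C_v^*$ is a seed. This is clear if $K(v)=C_v^*$. Otherwise, statements 3 and 2 give a $t$ such that $K(v)\cup K(u_t)$ is the union of $C_v^*$ and one other cluster, and statement 4 proves the claim.

Consider the run started from $C_v^*$. By statement 2 and induction, each set $B'$ that it creates is the cluster $C_w^*$. This set is good. It is also disjoint from $Z$, which is a union of clusters of $\mathcal C^*$ not containing $w$. So this run does not fail. A different run may finish first, but the invariant holds for any successful run. Every iteration therefore succeeds, and the algorithm returns a $\phi$-clustering. Section 11 proves the time bound. ∎

## 5 One Rival per Vertex

The results of this section hold in every graph.

**Lemma 5.1.** *Let $B$ be good, let $v\in B$ be high, and let $w\in K(v)$. Then $|N[w]\cap B|>\phi/2$.*

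*Proof.* Since both vertices are high,
$$|N[v]\cap N[w]|=\frac{|N[v]|+|N[w]|-\mathrm{dist}(v,w)}2>\frac{3\phi}2.$$
At most $\phi$ elements of $N[v]$ lie outside $B$. ∎

Given a $\phi$-clustering, call a cluster $B\ne C_v$ a *rival* of $v$ if $|N[v]\cap B|>\phi/2$.

**Theorem 5.1.** *In a $\phi$-clustering, a high vertex $v$ has at most one rival, and every vertex of $K(v)\setminus C_v$ lies in that rival. Moreover:*

(a) *if $B$ is the rival of $v$, then $K(v)\setminus B=C_v\cap V_{high}$;*

(b) *if $w\in K(v)\setminus C_v$, then $K(v)\cup K(w)=(C_v\cup C_w)\cap V_{high}$.*

*Proof.* Two rivals would give $|N[v]\setminus C_v|>\phi$. If $w\in K(v)\setminus C_v$, then Lemma 5.1 shows that $C_w$ is a rival of $v$ and that $C_v$ is a rival of $w$. This proves the first sentence and the inclusions from left to right in (a) and (b). The reverse inclusions follow from Lemma 3.1(c). ∎

## 6 Finding the Rival

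Fix a $\phi$-clustering of a graph in which every vertex is high. An outsider can be closer to a member of a cluster than another member is. The next lemma shows that on average the outsider is farther, by a fixed margin.

**Lemma 6.1.** *Let $C$ be a cluster, let $w\notin C$, and let $u_1,\dots,u_t\in C$, with repetitions allowed. Then*
$$\frac1t\sum_{j}\mathrm{dist}(w,u_j)-\frac1{t^2}\sum_{i,j}\mathrm{dist}(u_i,u_j)>\frac\phi4 .$$

*Proof.* Put $\alpha=|C|-3\phi/2$ and $F=N[w]\Delta C$. Since $w$ lies in another cluster, $|N[w]\cap C|\le\phi$. Hence
$$|F|=|N[w]|+|C|-2|N[w]\cap C|>2\phi+\alpha,\qquad |F\cap C|\ge\frac\phi2+\alpha. \tag{6.1}$$

Let $E_j=N[u_j]\Delta C$, and let $\mu_x$ be the fraction of indices $j$ with $x\in E_j$. Goodness of $C$ and Lemma 3.1(b) give
$$\sum_{x\in V}\mu_x\le\phi,\qquad 2\sum_{x\in C}\mu_x<\alpha. \tag{6.2}$$

We have $\mathrm{dist}(w,u_j)=|F\Delta E_j|$ and $\mathrm{dist}(u_i,u_j)=|E_i\Delta E_j|$. So the left side in the lemma equals
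$$\sum_{x\in F}(1-\mu_x)+\sum_{x\notin F}\mu_x-\sum_{x\in V}2\mu_x(1-\mu_x)
=\sum_{x\in F}\bigl(1-2\mu_x(1-\mu_x)\bigr)-\sum_{x\in V}\mu_x+2\sum_{x\notin F}\mu_x^2 .$$
Bound $1-2\mu_x(1-\mu_x)$ from below by $1/2$ on $F\setminus C$ and by $1-2\mu_x$ on $F\cap C$. By (6.2) and then (6.1), the expression is at least
$$\frac{|F|+|F\cap C|}2-\alpha-\phi>\frac{5\phi}4-\phi=\frac\phi4. \qquad ∎$$

**Theorem 6.1.** *If $K(v)\ne C_v$, then one of the vertices $u_2,\dots,u_{256}$ chosen by Seeds$(v)$ lies outside $C_v$.*

*Proof.* By Lemma 3.1(c), there is a vertex $w\in K(v)\setminus C_v$. Put $r=256$, and suppose that $u_1,\dots,u_r\in C_v$. Let $P_t=\sum_{i<j\le t}\mathrm{dist}(u_i,u_j)$. The vertex $w$ is a candidate at every greedy step, so Lemma 6.1 gives
$$P_{t+1}\ge P_t+\sum_{j\le t}\mathrm{dist}(w,u_j)>\frac{t+2}{t}P_t+\frac{t\phi}4 .$$
Set $q_t=P_t/(t(t+1))$. Dividing by $(t+1)(t+2)$, we get
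$$q_{t+1}>q_t+\frac\phi4\left(\frac2{t+2}-\frac1{t+1}\right).$$
Let $h_r$ be the $r$-th harmonic number, so that $h_r>\ln256+\frac12>6$. Summing from $q_1=0$ yields
$$q_r>\frac\phi4\,(2h_{r+1}-h_r-2)>\phi .$$
However, all distances within $C_v$ are at most $2\phi$. Thus $P_r\le\phi r(r-1)$ and $q_r<\phi$, a contradiction. ∎

## 7 Splitting Two Clusters

**Theorem 7.1.** *Let $C$ and $C'$ be disjoint good sets of high vertices, and let $U=C\cup C'$. Then the pieces of Split$(U)$ cover $U$, and each of $C$ and $C'$ is the union of at most two pieces.*

*Proof.* Let $x\in C$ and $y\in C'$. The sets $N[x]\cap U$ and $N[y]\cap U$ are within distance $\phi$ of $C$ and $C'$ respectively, and $|C\Delta C'|=|U|$. Hence $\mathrm{dist}_U(x,y)\ge|U|-2\phi$. So every piece lies on the same side as its center.

Any two centers $x,x'$ satisfy $\mathrm{dist}_U(x,x')\ge|U|-2\phi$ by construction. Suppose that three centers $x_1,x_2,x_3$ lie in $C$. Each vertex of $U$ contributes at most 2 to the sum of their three pairwise distances, and it contributes 0 if it lies in all three neighborhoods. Using Lemma 3.1(b) and then Lemma 3.1(a) for $C'$,
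$$\sum_{i<j}\mathrm{dist}_U(x_i,x_j)\le2|C'|+2\sum_{i=1}^3|C\setminus N[x_i]|<2|C'|+3|C|-\frac{9\phi}2<3(|U|-2\phi).$$
This is a contradiction, and the same argument applies to $C'$. So even without the limit of four rounds, Split would choose at most two centers on each side. ∎

## 8 Three Clusterings per Component

Let $W$ be a component of $H$. The *trace* of a $\phi$-clustering on $W$ is the partition that it induces on $W$. By Lemma 3.1(c), the high vertices of a cluster form a clique of $H$, so they lie in one component. By Theorem 5.1, each $K(v)$ meets at most one part of the trace other than the part of $v$. The following lemma allows low vertices.

**Lemma 8.1.**

(a) *A trace on $W$ can be computed in polynomial time from any one of its parts.*

(b) *If $H[W]$ has diameter at most 2, every trace on $W$ has at most two parts.*

(c) *Otherwise, let $v_0v_1v_2v_3$ be a path in $H[W]$ whose ends are at distance 3. Every trace on $W$ has $K(v_0)\cap K(v_1)$ or $K(v_1)\cap K(v_2)$ as a part. Hence there are at most two traces.*

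*Proof.* (a) Let $L$ be a known part, and let $w\notin L$ be similar to a vertex of $L$. By Theorem 5.1, the part of $w$ is $K(w)\setminus L$. Since $H[W]$ is connected, repeating this step finds all the parts.

(b) Suppose that there are at least three parts. By connectivity, there are distinct parts $A,B,A'$ and vertices $a\in A$ and $a'\in A'$ that each have an $H$-neighbor in $B$. Then $K(a)\subseteq A\cup B$ and $K(a')\subseteq A'\cup B$. A vertex of $K(a)\cap K(a')$ would lie in $B$ and be similar to vertices of two other parts, which is impossible. So $a$ and $a'$ are at distance at least 3.

(c) The vertices $v_0,v_2\in K(v_1)$ are not similar, so they lie in different parts. Exactly one of them therefore shares a part with $v_1$. Likewise, exactly one of $v_1,v_3$ shares a part with $v_2$.

Suppose first that $v_1$ and $v_2$ lie in one part $L$. Then $v_0$ and $v_3$ lie in other parts $L_0$ and $L_3$, which are distinct because $v_0$ and $v_3$ are not similar. We have $L\subseteq K(v_1)\subseteq L\cup L_0$ and $L\subseteq K(v_2)\subseteq L\cup L_3$, so $K(v_1)\cap K(v_2)=L$.

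In the remaining case, $v_0,v_1\in L$ and $v_2,v_3\in L'$ for distinct parts $L,L'$. Then $K(v_1)\subseteq L\cup L'$. The set $K(v_0)$ avoids $L'$, since otherwise $v_0$ and $v_3$ would be at distance at most 2. So $K(v_0)\cap K(v_1)=L$. ∎

**Theorem 8.1.** *Suppose that every vertex is high and $\mathrm{OPT}\le\phi$. Each component of $H$ has at most three traces, and they can be listed in polynomial time. The $\phi$-clusterings are exactly the unions of one trace from each component. In particular, their number has the form $2^a3^b$.*

*Proof.* Every good set lies in one component, and whether a set is good does not depend on the other clusters. This gives the product structure.

By Lemma 8.1, it remains to show that a component $W$ has at most two traces with exactly two parts. Suppose that it has at least one, and let $Q_1,\dots,Q_p$ be the pieces of Split$(W)$. These depend only on $W$, so Theorem 7.1 applies to all two-part traces at once. We have $2\le p\le4$, and if $p=2$ there is only one such trace.

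Let $p=3$, and suppose that two such traces exist, say $\{Q_1,Q_2\cup Q_3\}$ and $\{Q_2,Q_1\cup Q_3\}$. For $v\in Q_3$,
$$|Q_1|+|Q_2|\le|N[v]\Delta(Q_1\cup Q_3)|+|N[v]\Delta(Q_2\cup Q_3)|\le2\phi .$$
This contradicts Lemma 3.1(a).

Let $p=4$. Every two-part trace groups the pieces in pairs. Suppose that all three pairings occur. Let $Q_1$ be a smallest piece, take $v\in Q_1$, and consider
$$\sum_{i=2}^4|N[v]\Delta(Q_1\cup Q_i)|\le3\phi .$$
A vertex of $W\setminus Q_1$ contributes 2 to this sum if it lies in $N[v]$, and 1 otherwise. A vertex of $N[v]\setminus W$ contributes 3. Since $Q_3\cup Q_4$ is good, the sum is at least
$$|Q_2|+|Q_3|+|Q_4|+|N[v]\setminus Q_1|\ge|Q_3\cup Q_4|+|N[v]|>4\phi,$$
a contradiction.

To list the traces, generate the candidates given by Lemma 8.1 and Split$(W)$, together with $\{W\}$. Keep those that partition $W$ into good sets. ∎

The bound of three is attained. For $\phi=1$, the 4-cycle can be clustered by either perfect matching or as a single cluster. Theorem 8.1 also lets us minimize the total number of disagreements among all $\phi$-clusterings, by choosing the best trace in each component.

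## 9 Low-Degree Vertices

We now allow an arbitrary graph. Theorem 7.1 required all vertices of the two clusters to be high, so we replace it with a slower procedure.

**Lemma 9.1.** *Given $U\subseteq V$, we can list in polynomial time all partitions of $U$ into two good sets that each contain a high vertex.*

*Proof.* Let $\{C,C'\}$ be such a partition. Lemma 3.1(a) gives $\phi<|U|/3$. Define $A_x=N[x]\cap U$ for $x\in C$, and $A_x=U\setminus N[x]$ for $x\in C'$. A vertex $y\in U$ lies in $A_x\Delta C$ exactly when the pair $xy$ is a disagreement. For fixed $y$, this happens for at most $\phi$ choices of $x$.

Choose nine vertices $x$ independently and uniformly from $U$. Let $S$ consist of the vertices that lie in at least five of the nine sets $A_x$. Each $y\in U$ lies in $S\Delta C$ with probability at most
$$\Pr[\mathrm{Bin}(9,1/3)\ge5]=\frac{2851}{19683}<\frac16 .$$
So some choice gives $|S\Delta C|<|U|/6$. For that choice, $|(N[u]\cap U)\Delta S|$ is less than $|U|/2$ for $u\in C$ and greater than $|U|/2$ for $u\in C'$. Thus $S$ determines the partition. We try all $(2|U|)^9$ choices of nine vertices and their sides, and test each outcome. ∎

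For functions on the subsets of a $k$-element set, define $(f*g)(X)=\sum_{Y\subseteq X}f(Y)g(X\setminus Y)$. Björklund, Husfeldt, Kaski, and Koivisto [4] compute all values of $f*g$ in time $2^k$ times a polynomial in $k$ and the bit length of the integer inputs.

**Theorem 9.1.** *Let $k=|V_{low}|$. In time $2^kn^{O(1)}$ we can count the $\phi$-clusterings, and find one if any exists.*

*Proof.* Let $W_1,\dots,W_p$ be the components of $H$. If $H[W_i]$ has diameter at most 2, call a partition of $W_i$ *admissible* if it has at most two parts. Otherwise, run the procedure of Lemma 8.1(a) from each of the two sets in Lemma 8.1(c), abandoning it if it produces overlapping sets. Call the resulting partitions admissible. In both cases every trace is admissible.

For $X\subseteq V_{low}$, let $f_i(X)$ count the partitions of $W_i\cup X$ into good sets that all meet $W_i$ and induce an admissible partition of $W_i$. Let $f_0(X)$ count the partitions of $X$ into good sets. Each cluster meets at most one $W_i$, so the number of $\phi$-clusterings is
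$$(f_0*f_1*\cdots*f_p)(V_{low}).$$

We compute the factors as follows.

- If $H[W_i]$ has diameter at most 2, then for each $X$ we test whether $W_i\cup X$ is good and apply Lemma 9.1 to it.
- Otherwise, for each part $L$ of an admissible partition, let $g_L(X)$ be 1 if $L\cup X$ is good and 0 if not. Then $f_i$ is the sum of $g_{L_1}*\cdots*g_{L_s}$ over the at most two distinct admissible partitions $\{L_1,\dots,L_s\}$.
- Let $g$ be the indicator function of the good subsets of $V_{low}$. Then $f_0=\sum_{j=0}^k g^{*j}/j!$, where $g^{*0}$ is the indicator function of the empty set.

This takes polynomially many convolutions of integers of polynomial length. If the count is positive, following nonzero terms back through the stored tables yields a solution. ∎

The set $V_{low}$ only grows with $\phi$. Trying $\phi=0,1,2,\dots$ therefore finds an optimal clustering of any graph in time $2^kn^{O(1)}$, where $k$ counts the vertices with $|N[v]|\le\frac52\mathrm{OPT}$.

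## 10 Hardness at the Threshold

We reduce from the following problem, which Gonzalez [10] proved NP-complete. We are given a set $X$ and a family $\mathcal S$ of 3-element subsets such that each element lies in exactly three sets. The question is whether some subfamily partitions $X$. Such a subfamily is an *exact cover*.

**Theorem 10.1.** *Fix $\phi\ge2$ and let $d=\lfloor5\phi/2\rfloor$. On $(d-1)$-regular graphs, it is NP-hard to distinguish $\mathrm{OPT}\le\phi$ from $\mathrm{OPT}\ge d/2$. Since $d/2>\phi$, deciding whether $\mathrm{OPT}\le\phi$ is NP-complete on these graphs.*

*Proof.* The incidence graph of $(X,\mathcal S)$ is bipartite and 3-regular, so we can find a perfect matching $M$ in it. Create the following disjoint, nonempty *blocks* of vertices:

- for each $x\in X$, a block $B_x$ of size $\phi$;
- for each pair $x\in S\in\mathcal S$, a block $B_{x,S}$, of size $\lceil\phi/2\rceil$ if $(x,S)\in M$ and of size $\lfloor\phi/2\rfloor$ otherwise.

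Make a clique of each set $T_S=\bigcup_{x\in S}B_{x,S}$ and of each set $P_{x,S}=B_x\cup B_{x,S}$. There are no other positive edges. For a fixed $x$, or for a fixed $S$, the three blocks $B_{x,S}$ have total size $\lfloor3\phi/2\rfloor=d-\phi$. So every closed neighborhood has size $d$.

Suppose that an exact cover exists. For each $S$ in the cover, take the three clusters $P_{x,S}$. For every other $S$, take $T_S$. These sets partition the vertices into cliques of size at least $d-\phi$, so $\mathrm{OPT}\le\phi$.

Conversely, consider a clustering with objective less than $d/2$. Every vertex has more than half of its closed neighborhood in its own cluster. Hence every cluster has more than $d/2>\phi$ vertices. Also, vertices with equal closed neighborhoods share a cluster, so every cluster is a union of blocks.

Two vertices $u,v$ of one cluster have $\mathrm{dist}(u,v)<d$, and so $|N[u]\cap N[v]|>d/2>\phi$. On the other hand, the nonadjacent pairs are of three kinds.

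- If $u\in B_x$ and $v\in B_y$ with $x\ne y$, then $N[u]\cap N[v]$ is empty.
- If $u\in B_x$ and $v\in B_{y,S}$ with $x\ne y$, it is $B_{x,S}$ when $x\in S$, and empty otherwise.
- If $u\in B_{x,S}$ and $v\in B_{y,S'}$ with $S\ne S'$, it is $B_x$ when $x=y$, and empty otherwise.

Each of these intersections has size at most $\phi$, so every cluster is a clique.

A clique that meets $B_x$ lies in some $P_{x,S}$, and any other clique lies in some $T_S$. The block $B_x$ has only $\phi$ vertices, and two blocks of $T_S$ have at most $\phi$ vertices together. So every cluster equals some $P_{x,S}$ or some $T_S$.

Select the sets $S$ for which $T_S$ is not a cluster. For $x\in S$, the set $P_{x,S}$ is a cluster exactly when $S$ is selected. Each $B_x$ lies in exactly one cluster, so the selected sets form an exact cover. ∎

## 11 Runtime Analysis

We show that Algorithm 1 takes $O(n+m)$ steps when every vertex is high and a $\phi$-clustering exists. The step limit then gives the same bound when none exists. Write $d_w=|N[w]|$ and $\mathrm{vol}(S)=\sum_{u\in S}d_u$, so that $\mathrm{vol}(V)=n+2m$. We first sort all closed adjacency lists by degree, using bucket sort in total time $O(n+m)$.

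**Computing $K(w)$.** Call a vertex $u$ *eligible* if $d_u\le d_w+2\phi$. All members of $K(w)$ are eligible, and a cluster containing an eligible vertex has size at most $d_w+3\phi$. Theorem 5.1 therefore gives $|K(w)|=O(d_w)$. Moreover, every list $N[x]$ contains at most $d_w+4\phi$ eligible vertices, since at most $\phi$ of its entries lie outside $C_x$.

For each $x\in N[w]$, scan the eligible prefix of $N[x]$ and increment a counter for each vertex seen. This finds $|N[u]\cap N[w]|$ for all eligible $u$ for which it is nonzero, and these include all of $K(w)$. So $K(w)$ is computed in time $O(d_w^2)$.

**Computing the seeds.** Every set considered by Seeds$(v)$ has size $O(d_v)$, and its members have degree $O(d_v)$. By marking vertices and scanning adjacency lists, we can test such a set for goodness in time $O(d_v^2)$. In the same time we can compute $\mathrm{dist}$ or $\mathrm{dist}_U$ from one of its members to all the others. Seeds$(v)$ performs a constant number of these operations and computes a constant number of sets $K(\cdot)$. It therefore takes time $O(d_v^2)$ and returns $O(1)$ seeds.

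**Growing.** If a good set $B$ contains $w$, then $|B|\ge d_w-\phi>3d_w/5$, and each $u\in B$ has $d_u\ge d_w-2\phi>d_w/5$. Hence
$$d_w^2=O(\mathrm{vol}(B)). \tag{11.1}$$
Finding all $w$ with $|N[w]\cap B|>\phi/2$ takes time $O(\mathrm{vol}(B))$. Creating and testing $B'=K(w)\setminus B$ takes time $O(d_w^2)$, which is $O(\mathrm{vol}(B'))$ if the test is passed. So a successful run that covers $Z$ takes time $O(\mathrm{vol}(Z))$.

**Total.** The $O(1)$ runs of an iteration advance in turn and stop at the first success. Together they take time $O(\mathrm{vol}(Z))$, where $Z$ is the set removed from $R$. The successful seed is good and contains $v$, so (11.1) gives the same bound for Seeds$(v)$. Each run has its own scratch arrays, which are initialized once and restored afterwards by undoing its writes. The sets $Z$ of different iterations are disjoint, so the total time is $O(\mathrm{vol}(V))=O(n+m)$.
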